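\documentclass[british]{scrartcl}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[authoryear,round]{natbib}

\newcommand{\setX}{\mathcal{X}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\N}{\mathbb{N}}
\renewcommand{\P}{\mathbb{P}}
\newtheorem{thm}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{rem}{Remark}

\begin{document}

\title{A Short Proof of Convergence for Time-Varying Derandomized Simulated Annealing}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We give a short and self-contained proof of the theorem of \citet{GB18} that
simulated annealing with shrinking Markov kernels, driven by a $(t,s)_R$-sequence,
converges almost surely. The proof rests on one observation: a proposal that is
far from the current state in every coordinate comes from an input in a corner of
the unit cube. The argument needs no Lipschitz condition on the kernels, no
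restriction on when they change and no condition on the level sets of the
objective function, and it allows any summable cooling schedule. We also give
direct proofs for kernels that do not shrink and for the deterministic univariate
algorithm.

\textit{Keywords:} Borel--Cantelli lemma; Global optimization; Quasi-Monte Carlo;
Simulated annealing
\end{abstract}

\section{Introduction}

Simulated annealing (SA) searches for the supremum $\varphi^*$ of a function
$\varphi$ by drawing a proposal from a Markov kernel $K_n$ at each iteration $n$,
and accepting or rejecting it at a temperature $T_n$. On bounded subsets of
$\mathbb{R}^d$, convergence was studied by \citet{Belisle} for a fixed kernel.
Kernels that shrink over time were advocated by \citet{Ingber}, and \citet{Yang}
proved convergence in probability for them.

\citet{GB17} introduced a derandomized SA algorithm in which the first $R$ digits
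of each input are taken from a $(t,s)$-sequence, and proved its almost sure
convergence for a fixed kernel. The main theorem of \citet[Theorem 2]{GB18}
extends this to shrinking kernels, for every finite $R$. The difficulty is that
each input is confined to a prescribed cell of the unit cube. Which cell leads to
a maximizer depends on the current state, so the chain might move in such a way
that the right cell never comes at the right time. The only proof we know of is
the original one. It covers the level sets of $\varphi$ by small cubes, counts
these through the Minkowski content, encloses their images under the Rosenblatt
transformation between inner and outer cubes, and deduces that the chain is nearly
motionless during infinitely many blocks of iterations.

In this work we show that these steps can all be omitted. Once the kernel is
concentrated, all the inputs that produce a long move in every coordinate, with
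given signs, lie in a single corner cell. Short moves of the chain therefore do
not change the cell we are waiting for, and long moves are unlikely during the
bounded time we have to wait. It follows that the proposals visit every set of
positive measure infinitely often, whatever the function $\varphi$. This gives the
theorem under fewer assumptions.

The remaining ingredients are known. Borel--Cantelli arguments are classical in
global random search \citep[see][Section 2.2]{NZ}. The division of time into
blocks, and the use of summable downward moves to obtain a limit for the function
values, come from \citet{GB17,GB18}. No result of these two papers is used in our
proofs.

Section \ref{sec:setting} describes the algorithm. Section \ref{sec:main} states
the results and compares their assumptions with the original ones, and Section
\ref{sec:ex} applies them to standard kernels. The proofs are in Section
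\ref{sec:proofs}; that of the main theorem consists of Sections \ref{sub:prel} and
\ref{sub:proof1} alone.

\section{Setting}\label{sec:setting}

\subsection{Notation and conventions}

Let $\setX=[0,1]^d$, with Lebesgue measure $\lambda$ and supremum norm
$\|\cdot\|$, and let $B_\delta(x)=\{y\in\setX:\|y-x\|\le\delta\}$. We write
$\N=\{0,1,\dots\}$. The objective function $\varphi:\setX\to\mathbb{R}$ is Borel,
with $\varphi^*=\sup\varphi<\infty$.

Each kernel $K_n$ has a density, which we factorize into strictly positive Borel
conditional densities, $K_n(y|x)=\prod_{i=1}^dK_{n,i}(y_i|y_{1:i-1},x)$. Its
Rosenblatt transformation $F_n$ has components
\[
F_{n,i}(x,y)=\int_0^{y_i}K_{n,i}(z|y_{1:i-1},x)\,\mathrm{d}z,\qquad i=1,\dots,d.
\]
The map $F_n(x,\cdot)$ is a bijection of $[0,1]^d$, and its inverse
$F_n^{-1}(x,\cdot)$ sends $\lambda$ to $K_n(x,\cdot)$ \citep{Rosenblatt}.

\subsection{Simulated annealing algorithms}

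Given a starting point $X^0\in\setX$, temperatures $T_n>0$ and inputs
$(U^n,V^n)\in[0,1)^d\times[0,1)$, the algorithm computes, for $n\ge1$,
\[
Y^n=F_n^{-1}(X^{n-1},U^n),\qquad
X^n=\begin{cases}
Y^n&\text{if }V^n\le\exp\{(\varphi(Y^n)-\varphi(X^{n-1}))/T_n\},\\
X^{n-1}&\text{otherwise.}
\end{cases}
\]
We denote by $\F_n$ the $\sigma$-field generated by the inputs up to time $n$.

\subsection{Derandomized inputs}\label{sub:inputs}

Fix integers $b\ge2$ and $t\ge0$. A $b$-ary interval is a subinterval of $[0,1)$
of the form $[ab^{-k},(a+1)b^{-k})$ with $a,k\in\N$. A sequence $(u^n)_{n\ge0}$ in
$[0,1)^s$ is a $(t,s)$-sequence in base $b$ if, for all integers $a\ge0$ and
$k\ge t$, every product of $b$-ary intervals of volume $b^{t-k}$ contains $u^n$
for exactly $b^t$ of the indices $ab^k\le n<(a+1)b^k$.

Let $(u^n)$ be a $(t,d)$-sequence and $(v^n)$ a $(0,1)$-sequence with $v^0=0$,
both in base $b$. For $R\in\N$, the input $(U^n,V^n)$ is obtained by keeping the
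first $R$ digits of each coordinate of $(u^n,v^n)$ and adding to each an
independent uniform variable on $[0,b^{-R})$. Thus $R=0$ gives Monte Carlo SA. For
$R=\infty$ we set $(U^n,V^n)=(u^n,v^n)$.

Suppose that $R$ is finite. We call the $b^{dR}$ closed cubes of the grid of mesh
$b^{-R}$ in $[0,1]^d$ \emph{cells}, and the sets
\[
I_m=\{mL,\dots,(m+1)L-1\},\qquad L=b^{dR+t},
\]
\emph{blocks}. The inputs are independent, so $(X^n)$ is a time-inhomogeneous
Markov chain. Each $V^n$ is uniform on an interval of length $b^{-R}$, and each
$U^n$ is uniform on a deterministic cell $Q_n$. Every cell occurs $b^t$ times in
every block. As $U^n$ has density $b^{dR}$ on $Q_n$, for every Borel set $A$,
\begin{equation}\label{eq:law}
\P(Y^n\in A\mid\F_{n-1})
=b^{dR}\,K_n\big(X^{n-1},\{y\in A:F_n(X^{n-1},y)\in Q_n\}\big).
\end{equation}

\section{Consistency of time-varying SA algorithms}\label{sec:main}

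\subsection{Assumptions}

\begin{itemize}
\item[(H1)] $K_n(y|x)\ge\kappa_n>0$ for all $x,y$, where $(\kappa_n)$ is
non-increasing and $\sum_n\kappa_n=\infty$.
\item[(H2)] The kernels shrink: for every $\epsilon>0$, as $n\to\infty$,
\[
\eta_n(\epsilon):=\sup_{i,\,x,\,y_{1:i-1}}
\int_{\{z\in[0,1]:\,|z-x_i|>\epsilon\}}K_{n,i}(z|y_{1:i-1},x)\,\mathrm{d}z\to0.
\]
\item[(H3)] $\lambda(\varphi>c)>0$ for every $c<\varphi^*$.
\end{itemize}

\subsection{Discussion of the assumptions}\label{sub:disc}

Theorem 2 of \citet{GB18} asserts that $\varphi(X^n)\to\varphi^*$ almost surely,
for all $R\in\N$ and $X^0\in\setX$, if $\sum_nT_n\log n<\infty$ and the following
conditions hold. We keep their labels; their $(A_1)$, $(B_1)$ and $(B_2)$ are part
of the setting above.

\begin{itemize}
\item[$(C_1)$] $K_n$ changes only at prescribed times, which are eventually the
ends of the blocks.
\item[$(C_2)$] $F_{n,i}(x,y)$ is strictly increasing in $y_i$.
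\item[$(C_3)$] $K_n(\cdot|\cdot)$ is continuous and $K_{n,i}\ge\tilde K_n>0$ for
all $i$.
\item[$(C_4)$] If $\lambda(B_{2\delta_0}(\tilde x)\cap B_{2\delta_0}(x'))=0$,
$0<\delta\le\delta_0$ and $(x,y)\in B_\delta(\tilde x)\times B_\delta(x')$, then,
for all $i$,
\[
|F_{n,i}(\tilde x,x')-F_{n,i}(x,y)|\le\delta C_n,\qquad
K_{n,i}(y_i|y_{1:i-1},x)\le\bar K_{n,\delta_0}.
\]
\item[$(C_5)$] These constants are bounded in $n$, and
$n^{-1/d}/\tilde K_n=O(1)$, $C_n/\tilde K_n=O(1)$, $\bar K_{n,\delta_0}=o(1)$.
\item[$(D_1)$] $\varphi$ is continuous, and the level sets $\{\varphi=l\}$,
$l<\varphi^*$, have uniformly bounded $(d-1)$-dimensional Minkowski content.
\end{itemize}

These conditions imply (H1)--(H3). First, $K_n(y|x)\ge\tilde K_n^d\ge c/n$ for
some $c>0$, which gives (H1). Next, if $|y_i-x_i|>\epsilon$, the density bound of
$(C_4)$ applies with $(\tilde x,x')=(x,y)$ and $\delta_0=\epsilon/4$. Hence
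$\eta_n(\epsilon)\le\bar K_{n,\epsilon/4}\to0$, which is (H2). Finally, continuity
of $\varphi$ gives (H3).

We should point out that, taken literally, $(C_4)$ and $(C_5)$ conflict. Since
$C_n$ does not depend on $\delta_0$, differentiating in $y_i$ gives
$K_{n,i}\le C_n$, so $C_n\ge1$. Then $\tilde K_n$ is bounded away from zero,
although $\tilde K_n\le\bar K_{n,1/4}\to0$. We make no use of this conflict, and
we cover both of the following ways of removing it.

\begin{itemize}
\item[(a)] Let $C_n$ depend on $\delta_0$, and require the $i$-th bounds in
$(C_4)$ only when $|\tilde x_i-x'_i|\ge4\delta_0$. Coordinatewise separation is
what \citet{GB18} use to check the density bound in their examples. The above
derivation of (H1)--(H3) is unchanged, so Theorem \ref{thm:main} applies.
\item[(b)] Keep $(C_4)$ and drop $\bar K_{n,\delta_0}=o(1)$, so as to admit a
fixed kernel as in their Remark 7. Then $K_n(y|x)\le\sup_kC_k^d<\infty$, and
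Theorem \ref{thm:bounded} applies because sets of finite Minkowski content are
Lebesgue null.
\end{itemize}

\subsection{Main results}

By the preceding discussion, our main result contains Theorem 2 of \citet{GB18}.

\begin{thm}\label{thm:main}
Assume (H1)--(H3) and $\sum_nT_n<\infty$. Then, for all $R\in\N$ and
$X^0\in\setX$, $\varphi(X^n)\to\varphi^*$ almost surely.
\end{thm}

\begin{rem}
The theorem extends to scrambled sequences $(u^n,v^n)$, by conditioning on the
scrambling.
\end{rem}

\begin{rem}
For $R=0$ one has directly $\P(Y^n\in G\mid\F_{n-1})\ge\kappa_n\lambda(G)$. Section
\ref{sub:prel} then gives the conclusion on any bounded Borel set $\setX$, without
(H2) or monotonicity of $(\kappa_n)$. This is the argument of
\citet[Theorem 1]{GB18}, with a weaker condition on $(T_n)$.
\end{rem}

The next two results are complements and play no part in the proof of Theorem
\ref{thm:main}. The first concerns kernels that do not shrink; compare
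\citet[Theorem 1]{GB17} for a fixed kernel.

\begin{thm}\label{thm:bounded}
Theorem \ref{thm:main} remains true if (H2) is replaced by the following
conditions: $\bar K:=\sup_{n,x,y}K_n(y|x)<\infty$, the kernel is constant on $I_m$
for each large $m$, and $\lambda(\varphi=l)=0$ for all $l<\varphi^*$.
\end{thm}

The second concerns the deterministic algorithm.

\begin{thm}\label{thm:det}
Let $d=1$, $R=\infty$ and $\sum_nT_n\log n<\infty$. Let $\varphi$ be continuous,
with $\{\varphi=l\}$ finite for all $l<\varphi^*$. Assume that
\begin{itemize}
\item[(i)] $K_n$ is constant on each range $b^m<n<b^{m+1}$;
\item[(ii)] $K_n(y|x)\ge\kappa_n>0$ for all $x,y$, where $n\kappa_n\to\infty$;
\item[(iii)] the family $(F_n/\kappa_n)_{n\ge1}$ is equicontinuous at each
$(z,z')\in\setX^2$ with $z\ne z'$.
\end{itemize}
Then $\varphi(X^n)\to\varphi^*$ for all $X^0\in\setX$.
\end{thm}

\begin{rem}
This contains Theorem 3 of \citet{GB18}, whose assumptions include those listed in
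Section \ref{sub:disc} and $n\tilde K_n\to\infty$. Indeed, take
$\kappa_n=\tilde K_n$. For $R=\infty$ the prescribed times in $(C_1)$ are the
powers of $b$, which gives (i). Condition (iii) follows from $(C_4)$ and
$C_n/\tilde K_n=O(1)$, even if $C_n$ depends on $\delta_0$. For $d=1$, $(D_1)$
makes the level sets finite.
\end{rem}

\section{Examples}\label{sec:ex}

Let $f_\sigma$ be the centred Student's $t$ density with scale $\sigma$ and a fixed
number $\nu\in[1,\infty]$ of degrees of freedom, where $\nu=\infty$ is the Gaussian
case. Alternatively, let it be the adaptive SA (ASA) density of \citet{Ingber},
$f_\sigma(z)=\{2(|z|+\sigma)\log(1+1/\sigma)\}^{-1}$ on $[-1,1]$. Consider the
truncated random walk
\[
K_n(y|x)=\prod_{i=1}^d
\frac{f_{\sigma_{n,i}}(y_i-x_i)}{\int_0^1f_{\sigma_{n,i}}(z-x_i)\,\mathrm{d}z}.
\]

\begin{corollary}\label{cor}
Suppose that $\sigma_{n,i}\downarrow0$ for each $i$ and that
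$\sum_n\prod_if_{\sigma_{n,i}}(1)=\infty$. Then (H1) and (H2) hold.
\end{corollary}

With $\sigma_n=\min_i\sigma_{n,i}$, the series diverges if
$\sigma_n^{-\nu}=O(n^{1/d})$ for Student's $t$ with $\nu<\infty$, if
$\sigma_n\exp\{1/(2\sigma_n^2)\}=O(n^{1/d})$ in the Gaussian case, and if
$\log(1/\sigma_n)=O(n^{1/d})$ for ASA. These are the rates in
\citet[Section 4]{GB18}. Among Student kernels, their derandomized result is stated
for $\nu=1$ only, and they conjecture that their conditions hold for all $\nu$.
Corollary \ref{cor} gives convergence for all $\nu$ and all finite $R$ without
those conditions.

\section{Proofs and auxiliary results}\label{sec:proofs}

\subsection{Preliminaries}\label{sub:prel}

We use L\'evy's form of the Borel--Cantelli lemma
\citep[Theorem 12.15]{Williams}: if $(\mathcal{G}_m)$ is a filtration and
$E_m\in\mathcal{G}_m$, then, almost surely, infinitely many $E_m$ occur if and only
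if $\sum_m\P(E_m\mid\mathcal{G}_{m-1})=\infty$.

The following lemma is a variant of \citet[Lemmas 4 and 5]{GB17}.

\begin{lemma}\label{lem}
Suppose that $R\in\N$ and $\sum_nT_n<\infty$, or that $R=\infty$ and
$\sum_nT_n\log n<\infty$. Then, almost surely, $\varphi(X^n)$ has a finite limit
$\ell$, and $\limsup_n\varphi(Y^n)\le\ell\le\varphi^*$.
\end{lemma}

\begin{proof}
Let $e_n=T_n\log(1/V^n)\ge0$. If $R\in\N$, then
$\mathbb{E}e_n\le T_nb^R\int_0^1\log(1/v)\,\mathrm{d}v=b^RT_n$. If $R=\infty$ and
$b^{k-1}\le n<b^k$, then $v^n\ge b^{-k}\ge1/(bn)$, because $v^0$ is the only one of
the first $b^k$ points in $[0,b^{-k})$. In both cases $\sum_ne_n<\infty$ almost
surely.

The acceptance rule gives $\varphi(X^n)\ge\varphi(X^{n-1})-e_n$. Hence
$\varphi(X^n)+\sum_{k=1}^ne_k$ is non-decreasing and bounded above, and
$\varphi(X^n)$ converges. An improving proposal is always accepted, so
$\varphi(Y^n)\le\varphi(X^n)$.
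\end{proof}

\subsection{Proof of Theorem \ref{thm:main}}\label{sub:proof1}

Let $G\subseteq\setX$ be a Borel set with $\lambda(G)>0$. We show that, almost
surely, $Y^n\in G$ infinitely often. By (H3) and Lemma \ref{lem}, the theorem then
follows on taking $G=\{\varphi>\varphi^*-1/k\}$ for $k=1,2,\dots$

Put $\epsilon=\lambda(G)/(4dL)$. By (H2), for all large $m$,
\begin{equation}\label{eq:small}
\eta_j(\epsilon)\le\frac{1}{2dLb^{dR}}\le b^{-R}\qquad\text{for all }j\in I_m.
\end{equation}
Fix such an $m$ and a point $x\in\setX$, and write $\P_x$ for the law of the
algorithm started from $X^{mL-1}=x$.

The $d$ slabs $\{y:|y_i-x_i|\le L\epsilon\}$ have total volume at most
$\lambda(G)/2$. There are therefore signs $s_1,\dots,s_d\in\{-1,1\}$ such that
\[
G'=\{y\in G:\ s_i(y_i-x_i)>L\epsilon\text{ for all }i\}
\]
has volume at least $2^{-d-1}\lambda(G)$. Let $Q$ be the corner cell whose $i$-th
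side is $[0,b^{-R}]$ if $s_i=-1$ and $[1-b^{-R},1]$ if $s_i=1$. Choose $n\in I_m$
with $Q_n=Q$; this index is not random under $\P_x$.

Let $E\in\F_{n-1}$ be the event that $\|Y^j-X^{j-1}\|\le\epsilon$ for all
$mL\le j<n$. By \eqref{eq:law}, the $j$-th inequality fails with probability at
most $b^{dR}d\,\eta_j(\epsilon)$. Hence $\P_x(E)\ge1/2$ by \eqref{eq:small}.

On $E$ we have $\|X^{n-1}-x\|\le(L-1)\epsilon$, so every $y\in G'$ satisfies
$s_i(y_i-X_i^{n-1})>\epsilon$ for all $i$. By the definition of $\eta_n$,
\[
F_{n,i}(X^{n-1},y)\le\eta_n(\epsilon)\ \text{ if }s_i=-1,\qquad
F_{n,i}(X^{n-1},y)\ge1-\eta_n(\epsilon)\ \text{ if }s_i=1.
\]
In view of \eqref{eq:small}, this says that $F_n(X^{n-1},y)\in Q_n$ for all
$y\in G'$. So, on $E$, \eqref{eq:law} gives
$\P_x(Y^n\in G'\mid\F_{n-1})=b^{dR}K_n(X^{n-1},G')\ge\kappa_n\lambda(G')$.
Therefore
\[
\P_x(Y^j\in G\text{ for some }j\in I_m)\ge\tfrac12\kappa_n\lambda(G')
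\ge2^{-d-2}\lambda(G)\,\kappa_{(m+1)L}.
\]
The last bound does not depend on $x$, and its sum over $m$ is infinite by (H1).
L\'evy's lemma, with $\mathcal{G}_m=\F_{(m+1)L-1}$, completes the proof. \qed

\subsection{Proof of Theorem \ref{thm:bounded}}

As in \citet{GB17}, we use the fact that proposals rarely fall near a given level
set. Let $E_m(\epsilon)$ be the event that
$|\varphi(X^n)-\varphi(X^{n-1})|>\epsilon$ for some $n\in I_m$. By Lemma \ref{lem}
and L\'evy's lemma, almost surely,
\begin{equation}\label{eq:finite}
\sum_m\P(E_m(\epsilon)\mid\F_{mL-1})<\infty\qquad\text{for all rational }\epsilon>0.
\end{equation}

Take $m$ large, condition on $X^{mL-1}=x$, and put
$G=\{\varphi>\varphi(x)+\epsilon\}$ and $S=\{|\varphi-\varphi(x)|\le\epsilon\}$.
The points $W^n=F_n^{-1}(x,U^n)$, $n\in I_m$, are independent. The average of their
laws is $K_{mL}(x,\cdot)$, since all cells occur equally often in the block. They
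coincide with the proposals up to and including the first acceptance in the block.
So if one of them lies in $G$ and none lies in $S$, some proposal is accepted, and
the first such proposal changes $\varphi$ by more than $\epsilon$. Choose $n$ with
$\P(W^n\in G)\ge K_{mL}(x,G)$, and apply a union bound to the other indices. By
independence,
\[
\P(E_m(\epsilon)\mid\F_{mL-1})\ge\kappa_{mL}\,\lambda(G)\,\big(1-L\bar K\lambda(S)\big).
\]

On a path with $\ell<\varphi^*$, choose a rational $\epsilon>0$ such that
$\ell+2\epsilon<\varphi^*$ and $L\bar K\lambda(|\varphi-\ell|\le2\epsilon)\le1/2$.
For large $m$ we have $|\varphi(X^{mL-1})-\ell|\le\epsilon$, so the bound above is
at least $\frac12\kappa_{mL}\lambda(\varphi>\ell+2\epsilon)$. By (H1) and (H3), the
path violates \eqref{eq:finite}. Hence $\ell=\varphi^*$ almost surely. \qed

\subsection{Proof of Theorem \ref{thm:det}}

We keep the pigeonhole idea of \citet[Theorem 3]{GB18} and apply it directly to
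intervals. Suppose that the limit $\ell$ in Lemma \ref{lem} is less than
$\varphi^*$. The set $Z=\{\varphi=\ell\}$ is finite, and by compactness the
distance from $X^n$ to $Z$ tends to zero. Choose an interval
$[g,g']\subseteq\setX$ of length $h>0$ on which $\varphi>\ell$. By Lemma \ref{lem},
it contains $Y^n$ for only finitely many $n$.

Let $M>2b^t|Z|^2$ be a power of $b$, and put $\theta=h/(8bM)$. By (iii) there is a
$\delta>0$ such that the balls $B_\delta(z)$, $z\in Z$, are disjoint and, for all
$n$, all $z\in Z$ and all $z'\in Z\cup\{g,g'\}$ other than $z$,
\begin{equation}\label{eq:equi}
|F_n(x,y)-F_n(z,z')|\le\theta\kappa_n
\qquad\text{for }(x,y)\in B_\delta(z)\times B_\delta(z').
\end{equation}

For large $m$, write $F=F_{b^m+1}$ and $\kappa=\kappa_{b^m+1}\le1$. Let $w$ be the
negative power of $b$ with $\kappa h/(4b)<w\le\kappa h/4$, and let $N=b^t/w$. By
(ii), $N=o(b^m)$. So, for large $m$, the set
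\[
J=\{b^m+MN,\dots,b^m+2MN-1\}
\]
starts at a multiple of $MN$ and lies strictly between $b^m$ and $b^{m+1}$. For all
$n\in J$ we then have $F_n=F$, and $X^{n-1}$ and $X^n$ lie in
$\bigcup_{z\in Z}B_\delta(z)$.

If the chain passes from $B_\delta(z)$ to another ball $B_\delta(z')$ at time
$n\in J$, then $u^n=F(X^{n-1},X^n)$ is within $\theta\kappa$ of $F(z,z')$. As
$2\theta\kappa<w/M$, this confines $u^n$ to at most two $b$-ary intervals of length
$w/M=b^t/(MN)$. Each of them contains $u^n$ for exactly $b^t$ indices $n\in J$. The
chain thus changes ball at most $2b^t|Z|^2<M$ times during $J$.

Split $J$ into $M$ consecutive runs of length $N$. In one of them, say $J'$, there
is no change of ball, so there is a $z\in Z$ with $X^{n-1}\in B_\delta(z)$ for all
$n\in J'$. The interval $[F(z,g)+\theta\kappa,\,F(z,g')-\theta\kappa]$ has length
at least $\kappa(h-2\theta)\ge2w$. It therefore contains a $b$-ary interval of
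length $w=b^t/N$, and hence a point $u^n$ with $n\in J'$. By \eqref{eq:equi},
\[
F(X^{n-1},g)\le u^n\le F(X^{n-1},g'),
\]
that is, $Y^n\in[g,g']$. This happens for every large $m$, a contradiction. \qed

\subsection{Proof of Corollary \ref{cor}}

Each $f_\sigma$ is symmetric and non-increasing on $[0,\infty)$, and its mass
outside $[-\epsilon,\epsilon]$ tends to zero as $\sigma\to0$. The normalizing
constants are at least $\int_0^{1/2}f_\sigma$, which tends to $1/2$. This gives
(H2).

The normalizing constants are also at most one, so
$K_n(y|x)\ge p_n:=\prod_if_{\sigma_{n,i}}(1)$. In each family, $f_\sigma(1)$ is
increasing in $\sigma\in(0,1]$ and tends to zero as $\sigma\to0$. Hence
$\kappa_n=\min_{k\le n}p_k$ equals $p_n$ for large $n$, and (H1) follows. \qed

\end{document}
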